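# Dimension-Free Entrywise Stopping Criteria for Iterative Eigensolvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative eigensolvers are usually stopped by comparing a residual with an eigengap. The Davis–Kahan theorem justifies this test in the Euclidean norm, but its known analogues for the $\ell_{2\to\infty}$ norm can lose a power of the dimension. We show that a Gaussian starting guess removes this loss, for every symmetric matrix and in every norm. For subspace iteration and the Lanczos method, the residual test is valid with probability $1-\delta$ up to a factor that depends only on $\delta$. For a much larger class of solvers, including block and restarted methods, $O(\log(1/\delta))$ further filtered steps give a computable error estimate. With probability $1-\delta$ the error is at most $1.02$ times this estimate, and the mean of the estimate is at most $1.1$ times the mean error. In contrast, a black-box criterion that never fails cannot gain any dimension-dependent factor over the Euclidean error of the Lanczos method.

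## 1 Introduction & Background

When eigenvectors are used to rank or cluster the nodes of a graph, decisions are made one row at a time. The relevant error is then the largest row error, that is, the $\ell_{2\to\infty}$ norm. Perturbation theory in this norm is well developed [1, 3, 6]. The user of an iterative solver faces a different question: how can one tell, from computed quantities, that every row is accurate?

Charisopoulos, Benson and Damle [5] posed this question. They proposed a residual-based stopping criterion and observed substantial savings on real networks. Their guarantee, which builds on work of Damle and Sun [6], involves the coherence of the eigenvectors and an $\ell_{2\to\infty}$ separation between the two parts of the spectrum. The solver cannot observe this separation, and its general lower bound is the eigengap divided by $\sqrt n$. The experiments in [5] substitute the eigengap for it, although [6] argues that the separation is essential for worst-case perturbations. The convergence analysis in [5] also needs a hypothesis on the $\ell_\infty$ norms of matrix powers, and an "idealized" rate free of such factors is examined only numerically.

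Later work has taken other directions. Zhang and Tang [19] prove a priori row-wise bounds for randomized SVD under a signal-plus-noise model. Zhao [20] finds the asymptotics of the entries of subspace iteration in the eigenbasis. Randomized a posteriori estimates are available for Euclidean errors [8] and, asymptotically, for the angles in a sketched SVD [14]. We know of no earlier computable entrywise criterion that applies to arbitrary symmetric matrices without a loss depending on $n$.

This paper gives such criteria when the solver is started at random. All constants are independent of the matrix, its dimension, the number of eigenvectors, the iteration count and the norm.

- The residual test with the ordinary eigengap is valid for subspace iteration and for Lanczos (Theorem 1).
- Any solver built from matrix–vector products and Euclidean inner products admits a nearly exact error estimate, and the number of extra products does not depend on $n$ (Theorem 2).
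- The idealized rate of [5] holds in distribution (Proposition 1).
- A criterion that must be correct for every matrix and every start cannot achieve comparable gains (Proposition 3).

The starting point is that the coefficients of the iterates in the eigenbasis carry independent random signs. Hardt and Roth [10] and Hardt and Price [9] used this symmetry to bound the entries of power iterates when the whole eigenbasis is incoherent. Combined with Kahane's contraction principle, it compares error and residual *on average*. The main difficulty is that a solver sees a single residual, which may be small through cancellation. We handle this with two anti-concentration inequalities. One is for Lanczos vectors and is uniform in their polynomial degree, unlike general bounds such as [4]. The other is a Littlewood–Offord inequality for the successive iterates of a contraction.

### 1.1 Notation

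Let $A=\sum_{j=1}^n\lambda_jv_jv_j^\top$ be a real symmetric matrix with $\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_n$. Put $V=[v_1,\dots,v_r]$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $P_\perp=I-VV^\top$. The set of $n\times r$ matrices with orthonormal columns is $\mathbb O_{n,r}$. Arithmetic is exact throughout.

Fix any seminorm $\|\cdot\|_\star$ on $\mathbb R^n$. It may depend on $A$, but not on the random start. Extend it to matrices by $\|X\|_\star=\sup_{\|z\|_2\le1}\|Xz\|_\star$, so that $\|XM\|_\star\le\|X\|_\star\|M\|_2$. The $\ell_\infty$ norm extends to the $\ell_{2\to\infty}$ norm.

**Residuals.** For $Q\in\mathbb O_{n,r}$, write
$$S=Q^\top AQ,\qquad R=AQ-QS,\qquad \mathsf{gap}=\max\{\lambda_{\min}(S)-\lambda_{r+1},0\},\qquad s=\|P_\perp Q\|_2 .$$
We have $\mathsf{gap}\le\lambda_r-\lambda_{r+1}$, with equality in the limit $s\to0$. The Davis–Kahan theorem [7] states that $\mathsf{gap}\cdot s\le\|R\|_2$.

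**Subspace errors.** We measure accuracy by
$$\mathsf{err}(Q)=\|P_\perp Q\|_\star+\|V\|_\star\,s^2 .$$
Let $O$ be the orthogonal polar factor of $V^\top Q$. Then $Q-VO=P_\perp Q+V(V^\top Q-O)$ and $\|V^\top Q-O\|_2\le s^2$. Hence
$$\|Q-VO\|_\star\le\mathsf{err}(Q)\le\|Q-VO\|_\star+2\|V\|_\star s^2. \tag{1}$$
So $\mathsf{err}$ equals the Procrustes error up to a second-order term. For the $\ell_\infty$ norm it dominates the distance $\operatorname{dist}_{2\to\infty}(Q,V)$ of [5].

## 2 Convergence from a random start

For $\xi\in\{\pm1\}^n$, let $D_\xi=\sum_j\xi_jv_jv_j^\top$. This matrix is orthogonal and commutes with $A$.

**Definition 1 (Sign symmetry).** A random $Q\in\mathbb O_{n,r}$ is **sign-symmetric** if the ranges of $Q$ and $D_\xi Q$ have the same distribution for every $\xi$.

Suppose a solver starts from a standard Gaussian block $G$, multiplies by $A$, and forms linear combinations. Suppose its coefficients and decisions are computed from Euclidean inner products. Replacing $G$ by $D_\xi G$ then multiplies every vector it produces by $D_\xi$, so its iterates are sign-symmetric. This covers subspace iteration, Lanczos with or without blocks and restarts, and unpreconditioned LOBPCG.

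Sign symmetry transfers the two basic Euclidean estimates to every seminorm, in distribution.

**Proposition 1.** *Let $Q_0$ be sign-symmetric with $s_0=\|P_\perp Q_0\|_2<1$. Suppose $\Lambda$ is invertible, let $Q_t$ be an orthonormal basis for the range of $A^tQ_0$, and put $\varrho=\max_{j>r}|\lambda_j|/\min_{j\le r}|\lambda_j|$. For every $u>0$,*
$$\mathbb P\big(\|P_\perp Q_t\|_\star>\varrho^tu\big)\le2\,\mathbb P\left(\frac{\|P_\perp Q_0\|_\star}{\sqrt{1-s_0^2}}>u\right).$$

This is the idealized rate of [5] for the first-order part of the error. It needs neither incoherence nor Assumption 1 of that paper. The second-order part is controlled by the classical Euclidean rate.

**Proposition 2.** *If $Q$ is sign-symmetric and $\Phi:[0,\infty)\to[0,\infty)$ is convex and nondecreasing, then*
$$\mathbb E\,\Phi\big(\mathsf{gap}\cdot\|P_\perp Q\|_\star\big)\le\mathbb E\,\Phi\big(\|R\|_\star\big).$$

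Proposition 2 does not give a stopping criterion. There are sign-symmetric $Q$ whose residual is arbitrarily small relative to the error with probability $1/2$ (Appendix C).

## 3 Stopping criteria

Define
$$\mathsf{res}(Q)=\frac{\|R\|_\star}{\mathsf{gap}}+\|Q\|_\star\left(\frac{\|R\|_2}{\mathsf{gap}}\right)^2 .$$
This has the form of the quantity used in the experiments of [5]. Our first main result shows that it bounds the error of the run being observed.

**Theorem 1.** *Let $\delta\in(0,1)$, and let $\mathcal G$ be the event that $\mathsf{gap}>0$ and $\|R\|_2\le\mathsf{gap}/2$. Then*
$$\mathbb P\big(\mathcal G\ \text{ and }\ \mathsf{err}(Q)>C_\delta\,\mathsf{res}(Q)\big)\le\delta$$
*in each of the following cases.*

*(a) Subspace iteration. The columns of $Q$ span the range of $f(A)G$, where $G\in\mathbb R^{n\times r}$ is standard Gaussian and $f$ is any fixed polynomial with $f(\Lambda)$ invertible. Here*
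$$C_\delta=\frac{20}{\delta}\Big(1+\sqrt{\pi\ln(2/\delta)}\Big).$$

*(b) Lanczos. The columns of $Q$ are the $r$ leading Ritz vectors from $\mathcal K_t=\operatorname{span}\{g,Ag,\dots,A^{t-1}g\}$, where $g$ is standard Gaussian and $t$ is any fixed integer with $\dim\mathcal K_t\ge r$. Here $C_\delta=(20/\delta)^8$.*

For general solvers we replace the residual by the movement of the subspace over a few further steps. Delayed estimates of this kind are familiar for the energy norm in conjugate gradients [18]. In the $\ell_\infty$ norm, a worst-case argument needs about $\log n$ steps, each contracting by a constant, to absorb the factor $\sqrt n$. Under sign symmetry the delay depends only on the confidence level.

---

**Algorithm 1** Look-ahead error estimate

**Input:** $Q_0\in\mathbb O_{n,r}$ with residual $R$, an interval $[a,b]\supseteq\{\lambda_{r+1},\dots,\lambda_n\}$ with $a<b$, and $\delta\in(0,1)$.

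1. Set $\theta=\lambda_{\min}(Q_0^\top AQ_0)$. If $\theta\le b$ or $\|R\|_2>(\theta-b)/2$, return "not ready".
2. Set $\gamma=\frac{\theta-b}{b-a}$ and $d=\lceil2.1/\operatorname{arcsinh}\sqrt\gamma\,\rceil$. Let $f(x)=T_d\big(\frac{2x-a-b}{b-a}\big)/T_d(1+2\gamma)$, where $T_d$ is the Chebyshev polynomial.
3. Set $K=\lceil\log_2(1/\delta)\rceil+2$ and $L=2K$. For $k=1,\dots,L$, orthonormalize $f(A)Q_{k-1}$ to get $Q_k$.
4. With $\Delta_k=(I-Q_LQ_L^\top)Q_k$, return $Q_L$ and
$$\mathsf{est}=\max_{0\le k<K}\|\Delta_k\|_\star+\|Q_L\|_\star\|\Delta_0\|_2^2 .$$

---

**Theorem 2.** *Let $Q_0$ be sign-symmetric, and let $\mathcal R$ be the event that it passes step 1. Algorithm 1 uses $O\big((1+\gamma^{-1/2})\log(2/\delta)\big)$ products of $A$ with an $n\times r$ block, and it has the following properties.*

*(a) With probability at least $1-\delta$, either $\mathcal R$ fails or*
$$\mathsf{err}(Q_0)\le1.02\,\mathsf{est}\qquad\text{and}\qquad\mathsf{err}(Q_L)\le\frac{\delta}{100}\,\mathsf{est}.$$

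*(b) $\mathbb E[\mathsf{est}\cdot\mathbf 1_{\mathcal R}]\le1.1\,\mathbb E[\mathsf{err}(Q_0)\mathbf 1_{\mathcal R}]$.*

Appendix C shows that this estimator needs at least $\log_2(1/\delta)$ filtered steps, so $L$ has the right order. A union bound and Markov's inequality turn Theorem 2 into a stopping rule.

**Corollary 1.** *Let $Q^{(1)},Q^{(2)},\dots$ be sign-symmetric iterates. Apply Algorithm 1 to $Q^{(k)}$ at level $\delta/(k(k+1))$, and accept the first iterate with $1.02\,\mathsf{est}\le\varepsilon$. The probability of accepting an iterate with $\mathsf{err}>\varepsilon$ is at most $\delta$. The probability that $Q^{(k)}$ passes step 1 but is rejected is at most $1.13\,\mathbb E\,\mathsf{err}(Q^{(k)})/\varepsilon$.*

The same union bound applies to Theorem 1 at any predetermined sequence of iterations.

It is necessary to allow occasional failures. In the next statement, $\mathcal X$ represents the span of all vectors that a solver has multiplied by $A$.

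**Proposition 3.** *Let $r=1$ and $\gamma_0=(\lambda_1-\lambda_2)/(\lambda_1-\lambda_n)$. Let $\mathcal X$ be a subspace of dimension at most $(n-2)/4$, at Euclidean distance $d_{\mathcal X}$ from $v_1$. There is a symmetric $A'$ that agrees with $A$ on $\mathcal X$, satisfies $\|A'-A\|_2\le(\lambda_1-\lambda_2)/4$, and has simple leading eigenvalue $\lambda_1$ with a unit eigenvector $v'$ such that*
$$\min_\pm\|v'\pm v_1\|_\infty\ge\gamma_0\,d_{\mathcal X}/12 .$$

Consider a criterion that sees only matrix–vector products and spectral bounds valid for both $A$ and $A'$. If it is correct for every matrix and every start, it cannot report an $\ell_\infty$ error below $\gamma_0d_{\mathcal X}/24$.

For Lanczos, $\mathcal X=\mathcal K_t$, and the variational principle gives
$$(\lambda_1-\lambda_2)s^2\le\lambda_1-S\le(\lambda_1-\lambda_n)d_{\mathcal X}^2 .$$
The reported bound is therefore at least $\gamma_0^{3/2}s/24$, however evenly the true error is spread over the entries.

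**Practical issues.** Like the Euclidean test, both criteria need an upper bound on $\lambda_{r+1}$. Theorem 1 remains true if $\mathsf{gap}$ is replaced by any positive lower bound. The results do not cover deterministic starts or general preconditioners. We have not tuned the constants. Those in Theorem 1(b) and Algorithm 1 are too conservative to beat the factor $\sqrt n$ at present problem sizes, so for the $\ell_{2\to\infty}$ norm their advantage is asymptotic.

## 4 Applications

We indicate what the theorems certify in the tasks studied experimentally in [5].

**Delocalized eigenvectors.** Let $r=1$ and suppose $\|v_j\|_\infty\le\mu/\sqrt n$ for all $j$. By sign symmetry and Hoeffding's inequality, with probability at least $1-\delta$ both $Q$ and $R$ have $\ell_\infty$ norm at most $\mu\sqrt{2\ln(4n/\delta)/n}$ times their Euclidean norm. For fixed $\delta$, Theorem 1 then certifies an entrywise error of order
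$$\mu\sqrt{\frac{\log n}{n}}\cdot\frac{\|R\|_2}{\mathsf{gap}} .$$
The solver does not need to know $\mu$. For fixed $\gamma_0$ and $\mu$, Proposition 3 excludes this gain for a Lanczos criterion that never fails.

**Eigenvector centrality.** Given an $\ell_\infty$ certificate $\varepsilon$, any two nodes whose computed scores differ by more than $2\varepsilon$ are correctly ordered, once the global sign is fixed. The seminorm $\|x\|_\star=|x_i|$ gives an error bar for a single node. By Theorem 2(b), its mean is comparable to that node's own value of $\mathsf{err}$, even when this is far below the error elsewhere.

**Spectral clustering and sweep cuts.** By (1), an $\ell_{2\to\infty}$ certificate $\varepsilon$ determines all pairwise distances in the spectral embedding to within $2\varepsilon$. For sweep cuts, the norm $\max_i|x_i|/\sqrt{\deg i}$ measures the quantities being sorted, with no loss from uneven degrees.

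## 5 Conclusions

For a randomly started eigensolver, the ordinary eigengap governs the error in every norm, and the error can be estimated from the iteration itself at a cost in products that does not depend on the dimension. The best constant in Theorem 1(b) remains open, as does the validity of the plain residual test for block and restarted Lanczos methods.

## A Auxiliary results

In this section $\|\cdot\|$ is a seminorm on a finite-dimensional real space, and the $\xi_j$ are independent uniform signs. A *functional* means a linear map $\phi$ to $\mathbb R$ with $|\phi(x)|\le\|x\|$ for all $x$. We use the following classical results. Statements about norms extend to seminorms by passing to a quotient.

- **Contraction** [13, Theorem 4.4]. Let $Y=\sum\xi_jy_j$ and $Z=\sum\alpha_j\xi_jy_j$ with $|\alpha_j|\le1$. Then $\mathbb E\Phi(\|Z\|)\le\mathbb E\Phi(\|Y\|)$ for convex nondecreasing $\Phi$, and $\mathbb P(\|Z\|>u)\le2\,\mathbb P(\|Y\|>u)$.
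- **Kleitman's theorem** [12]. If at least $m$ of the $y_j$ have $\|y_j\|\ge u>0$, then $\mathbb P(\|\sum\xi_jy_j\|<u)\le m^{-1/2}$.
- **Berry–Esseen** [17]. If $\sum c_j^2=1$, the distribution function of $\sum\xi_jc_j$ is within $0.56\max_j|c_j|$ of the standard normal one.

For a random variable $W$ with finitely many values, the *$p$-quantile* is $\tau=\min\{u:\mathbb P(W\le u)\ge p\}$. It satisfies $\mathbb P(W<\tau)<p$.

**Lemma A.1.** *Let $B\in\mathbb R^{r\times r}$ be symmetric with $\lambda_{\min}(B)\ge\lambda_{r+1}+\kappa$, where $\kappa>0$. Let $X,Y\in\mathbb R^{n\times r}$ be fixed, with $X=P_\perp X$ and $P_\perp Y=AX-XB$. Then for convex nondecreasing $\Phi$,*
$$\mathbb E\,\Phi(\kappa\|D_\xi X\|_\star)\le\mathbb E\,\Phi(\|D_\xi Y\|_\star).$$

*Proof.* For $j>r$ we have $v_j^\top X=-v_j^\top Y(B-\lambda_jI)^{-1}$. The standard integral formula for the inverse gives
$$\kappa D_\xi X=-\int_0^\infty\kappa e^{-\kappa t}\Big(\sum_{j>r}e^{t(\lambda_j-\lambda_{r+1})}\xi_jv_jv_j^\top Y\Big)e^{-t(B-(\lambda_{r+1}+\kappa)I)}\,dt .$$
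The last factor has spectral norm at most one. Apply Jensen's inequality to the probability measure $\kappa e^{-\kappa t}dt$, and then contraction for each $t$. ∎

**Lemma A.2.** *Let $Y=\sum\xi_jy_j$. If $\max_j\|y_j\|\le u$ and $\mathbb P(\|Y\|\le u)\ge p>0$, then $\mathbb E\|Y\|^2\le25u^2/p^3$.*

*Proof.* For a functional $\phi$, put $\sigma_\phi^2=\sum_j\phi(y_j)^2$. If $\sigma_\phi>0$, Berry–Esseen gives
$$p\le\mathbb P(|\phi(Y)|\le u)\le\big(\sqrt{2/\pi}+1.12\big)u/\sigma_\phi .$$
Thus $\sigma_\phi\le2u/p$ for every $\phi$.

Let $Y^{(j)}$ be $Y$ with $\xi_j$ reversed. If $\phi(Y)=\|Y\|$, then $\|Y\|-\|Y^{(j)}\|\le2|\phi(y_j)|$. The Efron–Stein inequality [2] therefore yields
$$\operatorname{Var}\|Y\|\le\tfrac12\,\mathbb E\sum_j\big(\|Y\|-\|Y^{(j)}\|\big)_+^2\le8u^2/p^2 .$$
Since $p\,(\mathbb E\|Y\|-u)_+^2\le\operatorname{Var}\|Y\|$, we get $\mathbb E\|Y\|\le4u/p^{3/2}$. Adding the squared mean and the variance proves the claim. ∎

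The next lemma records standard Gaussian facts with explicit constants. The rotation argument is of the kind used in [11].

**Lemma A.3.** *For a centered Gaussian vector $Z$, $p\in(0,1)$ and $\eta>0$,*
$$\mathbb P\Big(\|Z\|>\big(1+\sqrt{\pi\ln(1/p)}\big)\mathbb E\|Z\|\Big)\le p,\qquad\mathbb P\big(\|Z\|<\eta\,\mathbb E\|Z\|\big)\le5\eta .$$

*Proof.* Let $\sigma^2=\max_\phi\mathbb E\phi(Z)^2$, and let $\mu$ be the median of $\|Z\|$. The maximizing functional shows that $\mathbb E\|Z\|\ge\sigma\sqrt{2/\pi}$ and $\mu\ge2\sigma/3$. Gaussian concentration [2] gives $\mathbb P(\|Z\|>\mathbb E\|Z\|+\sigma x)\le e^{-x^2/2}$, which proves the first bound. The Gaussian Poincaré inequality gives $\operatorname{Var}\|Z\|\le\sigma^2$, so $\mathbb E\|Z\|\le\mu+\sigma\le5\mu/2$.

Let $Z'$ be an independent copy of $Z$, and put $Z_\theta=Z\cos\theta+Z'\sin\theta$. If $\theta_*$ maximizes $\|Z_\theta\|$, a functional norming $Z_{\theta_*}$ shows that $\|Z_\theta\|\ge\|Z_{\theta_*}\|\,|\cos(\theta-\theta_*)|$. The pair $(Z_\theta,Z_{\theta+\pi/2})$ has the law of $(Z,Z')$. Averaging over $\theta$ gives
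$$\mathbb P(\|Z\|<x\|Z'\|)\le\tfrac2\pi\arcsin x\le x\qquad(0\le x\le1).$$
Hence $\mathbb P(\|Z\|<x\mu)\le2x$, and the second bound follows. ∎

The remaining two lemmas are the main technical results. The proof of the first combines Newton interpolation in a weighted Leja order [16] with a triangular exposure of signs, as in Odlyzko's lemma [15].

**Lemma A.4 (Iterates of a contraction).** *Let $K\ge2$, and let $Z_k=\sum_j\xi_j\beta_j^kx_j$, where the $x_j$ are arbitrary vectors and the $\beta_j$ are real with $|\beta_j|\le\beta:=1/33$. With probability at least $1-2^{2-K}$,*
$$\|Z_{2K}\|\le\frac{2^{-K}}{50}\max_{0\le k<K}\|Z_k\| .$$

*Proof.* Put $L=2K$, $p=2^{1-K}$ and $W=\max_{k<K}\|Z_k\|$. Let $\tau$ be the $p$-quantile of $W$.

Define polynomials greedily, starting from $q_0=1$. Let $j_{l+1}$ maximize $\|q_l(\beta_j)x_j\|$, call the maximum $m_l$, and set $q_{l+1}(z)=(z-\beta_{j_{l+1}})q_l(z)$. These choices do not depend on the signs. Write $Y_l=\sum_j\xi_jq_l(\beta_j)x_j$. Expanding $q_l$ in monomials gives
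$$\|Y_l\|\le(1+\beta)^lW\qquad(l<K). \tag{2}$$

*Step 1: some $k<K$ has $m_k\le(1+\beta)^k\tau$.* Suppose not. Then $m_0,\dots,m_{K-1}$ are positive, so $j_1,\dots,j_K$ are distinct. By (2), the event $W\le\tau$ forces $\|Y_l\|<m_l$ for every $l<K$.

Fix all other signs, and reveal $\xi_{j_K},\dots,\xi_{j_1}$ in that order. The sum $Y_l$ does not involve $\xi_{j_1},\dots,\xi_{j_l}$, so it is determined once $\xi_{j_{l+1}}$ is revealed. Its two possible values at that moment are at distance $2m_l$, so at most one has seminorm below $m_l$. Thus $\mathbb P(W\le\tau)\le2^{-K}<p$, a contradiction.

*Step 2: interpolation.* Fix such a $k$ and put $u=(1+\beta)^k\tau$. By (2), $\mathbb P(\|Y_k\|\le u)\ge p$. Lemma A.2 then gives $\mathbb E\|Y_k\|^2\le25u^2/p^3$.

Newton's formula, with repeated nodes allowed, reads
$$z^L=\sum_{l<k}h_lq_l(z)+H(z)q_k(z),$$
where $h_l$ and $H(z)$ are divided differences of $z^L$ of orders $l$ and $k$. By the mean value theorem for divided differences, $|h_l|\le\binom Ll\beta^{L-l}$, and $|H|\le\binom Lk\beta^{L-k}$ on $[-\beta,\beta]$. Consequently
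$$Z_L=\sum_{l<k}h_lY_l+T,\qquad T=\sum_j\xi_jH(\beta_j)q_k(\beta_j)x_j .$$

By contraction and Markov's inequality for $\|T\|^2$, we have $\|T\|\le5p^{-2}\binom Lk\beta^{L-k}u$ except with probability $p$. Also $\tau\le W$ except with probability $p$. Outside these two events,
$$\|Z_L\|\le\frac{5W}{p^2}\sum_{l<K}\binom{2K}l\beta^{2K-l}(1+\beta)^l\le\frac58\cdot\frac\beta{1+\beta}\big(16\beta(1+\beta)\big)^KW,$$
where we used $\sum_{l<K}\binom{2K}l\le4^K/2$. Finally, $16\beta(1+\beta)=544/1089<1/2$ and $\frac58\cdot\frac1{34}<\frac1{50}$. ∎

**Lemma A.5 (Lanczos vectors).** *Let $g$ be standard Gaussian, let $\Pi$ be the orthogonal projector onto $\mathcal K_t$, and put $w=(I-\Pi)A^tg$. For every $\eta>0$,*
$$\mathbb P\Big(\|w\|_\star<\eta\max_j|v_j^\top w|\,\|v_j\|_\star\Big)\le11\,\eta^{1/6}.$$

*Proof.* We may assume $\eta\le1/256$, since otherwise the bound exceeds one. For the vectors $g,w,z,x$ in this proof, subscripts denote coordinates in the basis $(v_i)$. Put $\rho_i=|w_i|\,\|v_i\|_\star$. Since $w(D_\xi g)=D_\xi w(g)$, the numbers $\rho_i$ depend only on $|g_1|,\dots,|g_n|$.

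The idea is to vary one $|g_j|$ at a time. Cancellation of the $j$th term is then rare compared with the event that this term is among the largest. The latter events overlap little, which avoids a union bound over all $n$ indices.

*Step 1: dependence on one coordinate.* Fix $j$ and let $H=I+(e^h-1)v_jv_j^\top$. This matrix commutes with $A$. So $w(Hg)$ is the unique element of $H(w+\mathcal K_t)$ that is orthogonal to $H\mathcal K_t$. Put
$$z=\Pi v_j,\qquad c=1+(e^{2h}-1)z_j,\qquad\kappa=(e^{2h}-1)w_j/c .$$
Here $c>0$ because $z_j\in[0,1]$. We have $w_j-\kappa z_j=w_j/c$, and therefore
$$\Pi H^2(w-\kappa z)=\big(-\kappa+(e^{2h}-1)w_j/c\big)z=0 .$$
Hence $w(Hg)=H(w-\kappa z)$. Its $j$th coordinate is $e^hw_j/c$, which vanishes for all $h$ or for none. If it does not vanish, then for $i\ne j$,
$$\frac{w_i(Hg)}{w_j(Hg)}=e^{-h}\Big(c\,\frac{w_i}{w_j}-(e^{2h}-1)z_i\Big).$$
This is a linear combination of $e^h$ and $e^{-h}$.

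When $\rho_j>0$, define $x=w/(w_j\|v_j\|_\star)$ and $\hat v=v_j/\|v_j\|_\star$. Then $\|x\|_\star=\|w\|_\star/\rho_j$ and $|x_i|\,\|v_i\|_\star=\rho_i/\rho_j$. Regard $x$ as a function of $y=\ln|g_j|$, with derivative $x'$. The computation above gives
$$x(y+h)=x(y)\cosh h+x'(y)\sinh h-(\cosh h-1)\hat v. \tag{3}$$

*Step 2: reduction to a comparison of events.* Fix $m>0$. Given $j$, call an index $i$ *light* if $\rho_i<\eta\rho_j$. Define
$$\mathcal B_j=\{\rho_j>0,\ \|x\|_\star<\eta,\ \text{at most }m\text{ indices are not light}\},$$
$$\mathcal T_j=\{\rho_j>0,\ \text{at most }m\text{ indices }i\text{ have }\rho_i\ge\rho_j\}.$$
At most $m$ of the events $\mathcal T_j$ occur at once, as one sees by considering the one with the smallest $\rho_j$. Thus $\sum_j\mathbb P(\mathcal T_j)\le m$.

Condition on all the $|g_i|$. If more than $m$ indices have $\rho_i\ge\eta\max_j\rho_j$, Kleitman's theorem bounds the conditional probability of the event in the lemma by $m^{-1/2}$. Otherwise that event implies some $\mathcal B_j$. It therefore suffices to prove
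$$\mathbb P(\mathcal B_j)\le176\sqrt\eta\;\mathbb P(\mathcal T_j). \tag{4}$$
Indeed, the total is then at most $m^{-1/2}+176m\sqrt\eta$, which is at most $11\eta^{1/6}$ for $m=\eta^{-1/3}/49$.

*Step 3: one sign change controls the light coordinates.* Let $\mathcal B_j'$ be the event that $\rho_j>0$, $\|x\|_\star<3\eta$, at most $m$ indices are not light, and
$$|x_i'|\,\|v_i\|_\star\le\|x'\|_\star\quad\text{for every light }i. \tag{5}$$
Choose the first light index $i$ that maximizes the left side of (5), and reverse the sign of $g_i$. If there is no light index, do nothing. The choice depends only on the moduli of the coordinates of $g$, so this map is a measure-preserving involution.

The map reverses the $i$th coordinates of $x$ and $x'$. It changes $x$ by less than $2\eta$ in seminorm. By the triangle inequality, at least one of the two versions of $x'$ has seminorm at least $|x_i'|\,\|v_i\|_\star$. So if $g\in\mathcal B_j$, then $g$ or its image lies in $\mathcal B_j'$. Hence $\mathbb P(\mathcal B_j)\le2\,\mathbb P(\mathcal B_j')$.

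*Step 4: comparison along a ray.* Condition on the sign of $g_j$ and on all $g_i$ with $i\ne j$. We may assume that $\rho_j>0$ on this ray. Let $B,T\subseteq\mathbb R$ be the sets of $y$ for which $\mathcal B_j'$ and $\mathcal T_j$ occur. The density of $y$ is proportional to $\exp(y-e^{2y}/2)$. It therefore grows by a factor of at most $e$ when $y$ increases by at most $1$.

For $y_1\in B$, put $\ell=1/(2\max\{1,\|x'(y_1)\|_\star\})$. Let $i$ be light at $y_1$. By (3) and (5), throughout $[y_1-\ell,y_1]$ we have
$$\rho_i/\rho_j\le\eta\cosh\ell+\|x'(y_1)\|_\star\sinh\ell<1 .$$
It follows that
$$[y_1-\ell,y_1]\subseteq T. \tag{6}$$

Next take a functional with $\phi(\hat v)=1$, and let $\psi(y)=\phi(x(y))$. Then $\psi-1$ is a linear combination of $e^y$ and $e^{-y}$, so $\psi$ is identically $1$ or has at most one critical point. Thus the set $\{|\psi|<3\eta\}$, which contains $B$, consists of at most two intervals. On each of them $\psi''=\psi-1\le-3/4$, while $\psi$ varies by at most $6\eta$. Each interval therefore has length at most $8\sqrt\eta\le1/2$.

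Let $J$ be the part of $B$ in one of these intervals. If $y_1$ and $y_1+h$ lie in $J$ with $h>0$, then (3) gives
$$h\,\|x'(y_1)\|_\star\le3\eta(1+\cosh h)+\cosh h-1\le40\eta\le8\sqrt\eta .$$
Together with $h\le8\sqrt\eta$, this shows that $h\le16\sqrt\eta\,\ell\le\ell$. By (6) and the bound on the density,
$$\mathbb P\big(y\in J\cap[y_1,\infty)\big)\le16e\sqrt\eta\;\mathbb P\big(y\in[y_1-\ell,y_1]\big)\le44\sqrt\eta\;\mathbb P(y\in T).$$
Let $y_1$ decrease to $\inf J$, add over the two intervals, and remove the conditioning. This gives $\mathbb P(\mathcal B_j')\le88\sqrt\eta\,\mathbb P(\mathcal T_j)$. With Step 3, this proves (4). ∎

## B Omitted proofs

We use two observations repeatedly.

**Randomizing the signs.** The norms, gaps and estimates in our statements depend only on the range of $Q$. If $Q$ is sign-symmetric, we may replace it by $D_\xi Q$ with independent uniform $\xi$, and condition on $Q$. The quantities $S$, $\mathsf{gap}$, $s$ and $\|R\|_2$ are then constant, while $R$ and $P_\perp Q$ become $D_\xi R$ and $D_\xi P_\perp Q$.

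**Graph coordinates.** If $s<1$, put $C=V^\top Q$ and $X=P_\perp QC^{-1}$. Then $Q=(V+X)C$ and $\|C^{-1}\|_2=(1-s^2)^{-1/2}$, so
$$\|P_\perp Q\|_\star\le\|X\|_\star\le\frac{\|P_\perp Q\|_\star}{\sqrt{1-s^2}}. \tag{7}$$
If $f(\Lambda)$ is invertible, the range of $f(A)D_\xi Q$ has coordinate
$$\sum_{j>r}\xi_jf(\lambda_j)\,v_jv_j^\top X\,f(\Lambda)^{-1}, \tag{8}$$
up to the right factor $\operatorname{diag}(\xi_1,\dots,\xi_r)$. This factor affects no norm, and we omit it.

### B.1 Proof of Propositions 1 and 2

For Proposition 1, randomize the signs of $Q_0$. By (7) and (8),
$$\|P_\perp Q_t\|_\star\le\varrho^t\Big\|\sum_{j>r}\alpha_j\xi_jv_jv_j^\top X_0\Big\|_\star$$
for fixed numbers $|\alpha_j|\le1$. Apply the tail form of contraction, and then the upper bound in (7).

For Proposition 2, randomize the signs and note that $P_\perp R=A(P_\perp Q)-(P_\perp Q)S$. If $\mathsf{gap}>0$, apply Lemma A.1 with $B=S$ and $\kappa=\mathsf{gap}$. If $\mathsf{gap}=0$, the conditional inequality is trivial. ∎

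### B.2 Proof of Theorem 1

On $\mathcal G$ we have $s\le\|R\|_2/\mathsf{gap}\le1/2$. From $V=(Q-P_\perp Q)C^{-1}$ we get $\|V\|_\star\le\frac2{\sqrt3}(\|Q\|_\star+\|P_\perp Q\|_\star)$. Therefore
$$\mathsf{err}(Q)\le1.3\,\|P_\perp Q\|_\star+1.2\,\mathsf{res}(Q). \tag{9}$$

**Part (a).** Condition on $V^\top G$, which is almost surely invertible. Then
$$X=f(A)P_\perp G\,(V^\top G)^{-1}f(\Lambda)^{-1}\qquad\text{and}\qquad Y=AX-X\Lambda$$
are centered Gaussian matrices. Their laws are invariant under multiplication by any $D_\xi$. Lemma A.1 with $B=\Lambda$ gives $(\lambda_r-\lambda_{r+1})\,\mathbb E\|X\|_\star\le\mathbb E\|Y\|_\star$.

Apply Lemma A.3 to $X$ with $p=\delta/2$, and to $Y$ with $\eta=\delta/10$. With probability at least $1-\delta$,
$$\|X\|_\star\le\frac{10}\delta\Big(1+\sqrt{\pi\ln(2/\delta)}\Big)\frac{\|Y\|_\star}{\lambda_r-\lambda_{r+1}}. \tag{10}$$

It remains to compare $Y$ with $R$. Since $AQ=QC^{-1}\Lambda C+YC$, we have $R=(I-QQ^\top)YC$. The columns of $Y$ are orthogonal to $V$, so $\|Q^\top YCz\|_2\le s\|YCz\|_2$ for every $z$. By Pythagoras,
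$$\|Q^\top YC\|_2\le\frac{s\,\|R\|_2}{\sqrt{1-s^2}} .$$
Writing $Y=(R+QQ^\top YC)C^{-1}$, we obtain on $\mathcal G$
$$\|Y\|_\star\le\tfrac43\big(\|R\|_\star+\|Q\|_\star\,s\,\|R\|_2\big)\le\tfrac43\,\mathsf{gap}\cdot\mathsf{res}(Q).$$
Combining this with (7), (9), (10) and $\mathsf{gap}\le\lambda_r-\lambda_{r+1}$ proves (a).

**Part (b).** Put $p=\delta/4$ and $M=\max_j\|v_jv_j^\top R\|_\star$. Randomize the signs, which leaves $M$ constant. Let $\tau$ be the $p$-quantile of $\|D_\xi R\|_\star$, and put $u=\max\{\tau,M\}$. Lemmas A.1 and A.2 give
$$\mathbb E_\xi\big(\mathsf{gap}\cdot\|D_\xi P_\perp Q\|_\star\big)^2\le\mathbb E_\xi\|D_\xi R\|_\star^2\le25u^2/p^3 .$$
By Markov's inequality and the definition of $\tau$, with probability at least $1-2p$,
$$\mathsf{gap}\cdot\|P_\perp Q\|_\star\le5p^{-2}\max\{\|R\|_\star,M\}. \tag{11}$$

For Ritz vectors, $R=(I-\Pi)AQ=wc^\top$ for some $c\in\mathbb R^r$, with $w$ as in Lemma A.5. Hence
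$$\|R\|_\star=\|c\|_2\|w\|_\star,\qquad M=\|c\|_2\max_j|v_j^\top w|\,\|v_j\|_\star .$$
Lemma A.5 with $\eta=(\delta/22)^6$ shows that $M\le\|R\|_\star/\eta$ with probability at least $1-\delta/2$. Combine this with (11). With probability at least $1-\delta$, either $\mathcal G$ fails or
$$\|P_\perp Q\|_\star\le80\cdot22^6\,\delta^{-8}\,\mathsf{res}(Q).$$
Now use (9) and $1.3\cdot80\cdot22^6+1.2<20^8$. ∎

### B.3 Proof of Theorem 2

The algorithm uses $Ld+1$ block products, which gives the stated cost. Randomize the signs of $Q_0$. The event $\mathcal R$ and the polynomial $f$ do not depend on the signs, so we assume that $\mathcal R$ holds and regard $f$ as fixed.

We have $T_d(1+2\gamma)=\cosh(2d\operatorname{arcsinh}\sqrt\gamma)\ge\cosh4.2>33$. Thus $|f(\lambda_j)|\le1/33$ for $j>r$. Since $\theta\le\lambda_r$, also $f(\lambda_j)\ge1$ for $j\le r$. So $\Gamma=f(\Lambda)^{-1}$ has $\|\Gamma\|_2\le1$.

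Let $X_k$ be the graph coordinate of $Q_k$, and write
$$\chi_k=\|P_\perp Q_k\|_\star,\quad\bar\chi=\max_{k<K}\chi_k,\quad s_k=\|P_\perp Q_k\|_2,\quad\nu=\|V\|_\star,\quad\omega=2^{-K}/40 .$$
Then $\omega\le\min\{1/320,\delta/160\}$. Davis–Kahan gives $s_0\le1/2$. In the Euclidean norm, (7) and (8) give $s_k\le\frac2{\sqrt3}33^{-k}s_0$. In particular, $s_k\le s_0$ for all $k$, and $s_L\le\omega s_0$.

*Deterministic comparisons.* The number $\|\Delta_k\|_2$ is the Euclidean subspace distance between $Q_k$ and $Q_L$, so it is within $s_L$ of $s_k$. Also
$$\Delta_k=P_\perp Q_k-P_\perp Q_L(Q_L^\top Q_k)+VV^\top(I-Q_LQ_L^\top)\Delta_k,$$
and $\|V^\top(I-Q_LQ_L^\top)\|_2=s_L$. Finally, $Q_L=V(V^\top Q_L)+P_\perp Q_L$, and the singular values of $V^\top Q_L$ lie in $[1-\omega,1]$. These facts give
$$\begin{gathered}
\big|\|\Delta_k\|_\star-\chi_k\big|\le\chi_L+2\omega\nu s_0^2,\qquad\big|\|\Delta_0\|_2-s_0\big|\le\omega s_0,\\
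(1-\omega)\nu-\chi_L\le\|Q_L\|_\star\le\nu+\chi_L .
\end{gathered}\tag{12}$$

**Part (a).** Let $X$ be the coordinate of $Q_0$ before randomization. Apply Lemma A.4 with $\beta_j=f(\lambda_j)$ and $x_j=v_jv_j^\top X\Gamma^L$ for $j>r$. By (8), $Z_k=X_k\Gamma^{L-k}$. Hence $Z_L=X_L$, and $\|Z_k\|_\star\le\|X_k\|_\star\le\frac2{\sqrt3}\chi_k$ for $k<K$.

With probability at least $1-2^{2-K}\ge1-\delta$, the lemma gives $\chi_L\le\omega\bar\chi$. On this event, (12) yields
$$\mathsf{est}\ge\bar\chi-\chi_L-2\omega\nu s_0^2+(1-\omega)^2s_0^2\big((1-\omega)\nu-\chi_L\big)\ge(1-5\omega)(\bar\chi+\nu s_0^2).$$
On the same event,
$$\mathsf{err}(Q_0)\le\bar\chi+\nu s_0^2,\qquad\mathsf{err}(Q_L)\le\omega(\bar\chi+\nu s_0^2).$$
Both claims follow from $(1-5\omega)^{-1}\le64/63$ and $\omega\le\delta/160$.

**Part (b).** For every choice of signs, the upper bounds in (12) give
$$\mathsf{est}\le\chi_0+2\sum_{k=1}^L\chi_k+1.02\,\nu s_0^2 .$$
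By (7), (8) and contraction, $\mathbb E_\xi\chi_k\le\frac2{\sqrt3}33^{-k}\,\mathbb E_\xi\chi_0$. Summing the geometric series gives
$$\mathbb E_\xi\,\mathsf{est}\le1.08\,\mathbb E_\xi\chi_0+1.02\,\nu s_0^2\le1.1\,\mathbb E_\xi\,\mathsf{err}(Q_0).$$
Integrating over $\mathcal R$ completes the proof. ∎

### B.4 Proof of Proposition 3

Assume $d_{\mathcal X}>0$, since otherwise $A'=A$ works. Put $\tau=\gamma_0d_{\mathcal X}/4\le1/4$ and $\mathcal Y=\mathcal X+A\mathcal X+\operatorname{span}\{v_1\}$. As $\dim\mathcal Y\le n/2$, the projector $P_{\mathcal Y^\perp}$ has a diagonal entry, say the $i$th, that is at least $1/2$.

Let $h=\pm\tau P_{\mathcal Y^\perp}e_i$, with the sign chosen so that $h(i)\,v_1(i)\ge0$. Then $\|h\|_2\le\tau$ and $|h(i)|\ge\tau/2$. Define
$$z=(\lambda_1I-A)h,\qquad x=P_{\mathcal X^\perp}(v_1+h)=P_{\mathcal X^\perp}v_1+h .$$
Both vectors lie in $\mathcal X^\perp$, and $\|z\|_2\le(\lambda_1-\lambda_n)\tau$. Since $P_{\mathcal X^\perp}v_1\in\mathcal Y$ is orthogonal to $h$, we have $\|x\|_2\ge d_{\mathcal X}$.

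A scaled reflection of $\mathcal X^\perp$, extended by zero on $\mathcal X$, gives a symmetric $F$ with $Fx=z$ and
$$\|F\|_2=\|z\|_2/\|x\|_2\le(\lambda_1-\lambda_2)/4 .$$
The matrix $A'=A+F$ satisfies $A'(v_1+h)=\lambda_1(v_1+h)$. By Weyl's inequality its second eigenvalue is below $\lambda_1$. So $v'=(v_1+h)/\sqrt{1+\|h\|_2^2}$ is its leading unit eigenvector, and
$$|v'(i)|-|v_1(i)|\ge\frac{\tau/2-\tau^2/2}{\sqrt{1+\tau^2}}\ge\frac\tau3=\frac{\gamma_0d_{\mathcal X}}{12}.$$
∎

## C Miscellanea

Both examples below have $r=1$ and concern the limit $\tau\to0$. By choosing the eigenbasis, one can make each seminorm a multiple of the absolute value of a single entry.

### C.1 Sign symmetry does not justify the residual test

Suppose $\lambda_2\ne\lambda_3$, take $\|x\|_\star=|(v_2+v_3)^\top x|$, and let
$$Q\propto v_1+\tau\Big(\frac{\xi_2v_2}{\lambda_1-\lambda_2}+\frac{\xi_3v_3}{\lambda_1-\lambda_3}\Big).$$
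This $Q$ is sign-symmetric, and $S=\lambda_1+O(\tau^2)$. With probability $1/2$ we have $\xi_2=-\xi_3$. In that case $\mathsf{res}(Q)=O(\tau^3)$, while $\mathsf{err}(Q)$ has order $\tau$. Theorem 1 therefore does not extend to all sign-symmetric iterates.

### C.2 The length of the look-ahead

Fix $L$ and a filter $f$ for which the $L+1$ ratios $\beta_j=f(\lambda_j)/f(\lambda_1)$, $2\le j\le L+2$, are distinct. Solve the Vandermonde system $\sum_jc_j\beta_j^k=1$ for $0\le k\le L$. Take
$$\|x\|_\star=\Big|\sum_{j=2}^{L+2}v_j^\top x\Big|,\qquad Q_0\propto v_1+\tau\sum_{j=2}^{L+2}\xi_jc_jv_j .$$
With probability $2^{-L}$ all the signs agree. The functional defining the seminorm then takes the value $\xi_2\tau+O(\tau^3)$ on each of $Q_0,\dots,Q_L$, when these are oriented toward $v_1$. Hence $\mathsf{est}=O(\tau^3)$, while $\mathsf{err}(Q_0)=\tau+O(\tau^3)$. Whatever constant replaces $1.02$, a failure probability of at most $\delta$ requires $L\ge\log_2(1/\delta)$.
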